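# The Sample Complexity of Privately Learning the Parameters of Unbounded Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

For every fixed $k\ge2$, we determine up to logarithmic factors how many samples an $(\varepsilon,\delta)$-differentially private algorithm needs to learn the parameters of a mixture of $k$ Gaussians in $\mathbb R^d$. Means and covariances are unbounded, and the components may overlap almost completely. The upper and lower bounds match simultaneously in the dimension, the accuracy, the smallest weight and both privacy parameters. They show that the cost of privacy separates: the high power of the accuracy that is forced by overlapping components is never multiplied by a power of the dimension. The main ingredient is a description, at three resolutions, of the mixtures whose moments nearly agree with those of a given mixture.

## 1 Introduction

A Gaussian Mixture Model (GMM) is a distribution $\sum_{i=1}^k w_i\mathcal N(\mu_i,\Sigma_i)$ on $\mathbb R^d$. Its parameters can only be recovered if no weight is negligible and no two components nearly coincide. Moitra & Valiant [MV10] call a GMM *$\alpha$-statistically learnable* if its weights, and the total variation distances between its components, are all at least $\alpha$. They showed that, for fixed $k$, $\mathrm{poly}(d/\alpha)$ samples suffice to recover every weight and component of such a mixture to error $\alpha$.

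Arbas, Ashtiani & Liaw [AAL23] achieved the same guarantee under $(\varepsilon,\delta)$-differential privacy (DP), with no bounds on the parameters. Their reduction runs the non-private learner about $\log(1/\delta)/\varepsilon$ times, each time to accuracy about $\varepsilon\alpha/d^{3/2}$. The cost of this accuracy has an exponent that grows with $k$. So the reduction uses $(d/\varepsilon\alpha)^{\Omega(k)}$ samples, whichever non-private learner it is given.

> How many samples does private parameter learning of GMMs require? Must the exponents of $d$ and $1/\varepsilon$ grow with $k$?

We answer both questions. The formal statements are Theorems 6.1 and 6.4.

**Theorem 1.1 (Sample Complexity of Private Parameter Learning, Informal).** *Fix $k\ge2$, and let $\varepsilon\le 1$ and $0<\delta\le(\varepsilon/d)^2$. The number of samples that is necessary and sufficient to learn $\alpha$-statistically learnable GMMs to error $\alpha$ under $(\varepsilon,\delta)$-DP is*
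$$\widetilde\Theta\left(\frac{d^2}{\alpha^{6}}+\frac1{\alpha^{8k-2}}+\frac{d^2}{\varepsilon\alpha^{3}}+\frac1{\varepsilon\alpha^{4k-1}}+\frac{\log(1/\delta)}{\varepsilon\alpha}\right).$$
*The hidden factor is polylogarithmic in $d/\alpha$ and does not depend on $\varepsilon$ or $\delta$.*

The first two terms are necessary even without privacy. Privacy therefore costs only logarithmic factors whenever $\varepsilon\ge\alpha^3$ and $\log(1/\delta)\le d^2/\alpha^2$.

The usual transformations do not give this bound, even from an optimal non-private estimator. Subsample-and-aggregate multiplies the first two terms by at least $1/\varepsilon$. The robustness-to-privacy transformation [HKMN23; AUZ23] divides the number of parameters by the tolerable corruption level, which gives a term $d^2/(\varepsilon\alpha^{4k-1})$.

Our result concerns samples only. Unlike the learner of [AAL23], ours does not run in polynomial time, and we do not track how the hidden factors depend on $k$.

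### 1.1 Related Work

**Private Parameter Learning for GMMs.** Kamath et al. [KSSU19] and Cohen et al. [CKMST21] treat mixtures that are separated enough to be clustered. The closest work to ours is [AAL23]. We adopt its problem and use its comparison between total variation distance and parameter distance.

**Non-private Rates.** For two univariate components, Hardt & Price [HP15] showed that the optimal exponent of the accuracy is $12$. They also proved a lower bound with exponent $6k-2$ for $k$ components. Sharp rates for location mixtures appear in [HK18; WY20; DWYZ23], and for an unknown common covariance in [Bui26]. The preprints [Sep26; Was26] give minimax rates for component-specific covariances in fixed dimension. Our subject is the private rate. We prove the non-private estimates that it needs, but claim no priority for them.

**Private Density Estimation.** Unbounded GMMs can be learned privately in total variation [AAL21; AAL24; AMN24], as can every learnable class [ABK+26]. This alone does not give Theorem 1.1. By Lemma F.1, a density estimate determines the parameters only at accuracy $O(\alpha^{4k-1})$, and such an estimate costs $\widetilde\Omega(d^2/\alpha^{8k-2}+d^2/(\varepsilon\alpha^{4k-1}))$ samples.

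### 1.2 Preliminaries

**Definition 1.2 (The Learning Problem).** Let $\mathcal F(w,\alpha)$ be the class of $k$-component GMMs on $\mathbb R^d$ whose weights are at least $w$ and whose components have pairwise total variation distance at least $\alpha$. An estimate of $F\in\mathcal F(w,\alpha)$ is *accurate* if, after a permutation, each weight is correct to within $w$ and each component is correct to within $\alpha$ in total variation.

For $w=\alpha$ this is the problem of [MV10; AAL23]. For constant $w$ it is the regime of bounded weights studied in [HP15].

The letters $C,c$ denote positive constants that depend only on $k$. Throughout, $0<\alpha\le w\le c$ and $\varepsilon\le1$, and $\beta$ is the failure probability. Let $L$ be the larger of $\lceil\log(d/w\alpha\beta)\rceil$ and a sufficiently large constant. We write $x\lesssim y$ or $x=\widetilde O(y)$ for $x\le L^Cy$. Set
$$D=4k-2,\qquad \rho=\alpha/L^{C_*},\qquad \xi=e^{-10kL}.$$
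The constant $C_*$ is chosen after the exponents in Sections 2–4, none of which depends on it. Since $\xi\le e^{-L}w\rho^{4k}$, errors of size $\widetilde O(\xi)$ are always negligible.

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. If $\Pi_W$ is the orthogonal projection onto a subspace $W$, we write $M_W=\Pi_WM\Pi_W$. A pair $\vartheta=(\mu,S)$ of a vector and a symmetric matrix has norm $(\|\mu\|^2+\|S\|_F^2)^{1/2}$. For points $x_1,\dots,x_N$ of a metric space, $I\subseteq[N]$ is *$\gamma$-separated* if $x_i$ and $x_j$ are at distance at least $\gamma$ whenever $i\in I$ and $j\notin I$.

We identify distributions with their densities. The *overlap* of two distributions is $1-d_{\rm TV}$. For $G=\mathcal N(\mu,\Sigma)$ and $G'=\mathcal N(\mu',\Sigma')$, let
$$\Delta(G,G')=\max\{\|\Sigma^{-1/2}(\mu'-\mu)\|,\ \|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\}.$$
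Pinsker's inequality gives $d_{\rm TV}\le C\Delta$. We also need the converse.

**Theorem 1.3** ([AAL23], Theorem 1.8)**.** *If $d_{\rm TV}(G,G')<1/600$, then $\Delta(G,G')\le200\,d_{\rm TV}(G,G')$.*

### 1.3 Differential Privacy Basics

**Definition 1.4** ([DMNS06])**.** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal M(X)\in E]\le e^\varepsilon\mathbb P[\mathcal M(X')\in E]+\delta$ for all events $E$ and all datasets $X,X'$ that differ in one entry. When $\delta=0$ we write $\varepsilon$-DP.

**Theorem 1.5** (Exponential Mechanism [MT07])**.** *Suppose that each of $M$ candidates has a score that changes by at most $s$ when one entry changes. There is an $\varepsilon$-DP algorithm that, with probability $1-\beta$, returns a candidate whose score is within $2s\log(M/\beta)/\varepsilon$ of the minimum.*

**Theorem 1.6** (Private Hypothesis Selection [BKSW19])**.** *Suppose that one of $M$ given distributions is within total variation distance $\eta$ of $F$. There is an $\varepsilon$-DP algorithm that uses $O(\log(M/\beta)(\eta^{-2}+(\varepsilon\eta)^{-1}))$ samples from $F$ and, with probability $1-\beta$, returns one within distance $4\eta$.*

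### 1.4 Techniques

Choosing privately among $e^p$ candidates, using $e^p$ bounded statistics that must be resolved to precision $\eta$, costs about $p/\eta^2+p/(\varepsilon\eta)$ samples. Here there are about $d^2$ parameters, and the precision needed is $w\alpha^{4k-2}$. We avoid paying for both at once by working in three stages.

| Stage | Precision $\eta$ | Complexity $p$ | Candidates that remain |
|---|---|---|---|
| 1 | $w\alpha^2$ | $d^2$ | $\exp\widetilde O(d)$ |
| 2 | $w\alpha^{2k}$ | $d$ | $\exp\widetilde O(1)$ |
| 3 | $w\alpha^{4k-2}$ | $1$ | one |

Each of the two costs of Stage 2 is the geometric mean of the corresponding costs of Stages 1 and 3. This is why it does not appear in Theorem 1.1.

Stage 1 is density estimation. We show that it determines every covariance up to a low-rank correction. Stage 2 uses one-dimensional moments. They may leave several very different mixtures plausible, but all plausible components lie near one subspace of polylogarithmic dimension. We recover enough of this subspace by repeated private selection. Stage 3 needs a dimension-free test between two candidates that are known only approximately. The natural statistics are biased by unknown high-dimensional terms. We show that a term that takes $K$ parameters to describe enters with a coefficient $\widetilde O(K^{-1/2})$, which offsets the noise in estimating it.

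Several tools are borrowed. Locating a subspace before solving a low-dimensional problem is the strategy of [DWYZ23]. Private list decoding followed by selection appears in [AAL21; AAL24], and crude estimation followed by selection in [AMN24]. We use moment generating functions as in [LM21] and Gaussian reweighting in the spirit of [BV08]. Deleting a few directions to make quadratic forms behave independently is the idea behind the regularity lemmas of [DS14; AH20].

## 2 Local Frames

Moments are useful only when the parameters are bounded. The next lemma arranges this by reweighting the data around one component. The proofs for this section are in Appendix B.

For $Q\succeq0$ and a Gaussian $G$, define $\kappa(G)\le 1$ and $\vartheta(G)$ by
$$e^{-x^\top Qx/2}G(x)=\kappa(G)\,\mathcal N(\mu^Q,\Sigma^Q)(x),\qquad \vartheta(G)=(\mu^Q,\Sigma^Q-I).$$

**Lemma 2.1 (Frames).** *There is a number $1\le R\lesssim1$ for which the following holds. Take at most $2k$ Gaussians $G_j$, called centres, with neighbourhoods $\mathcal U_j=\{G:\Delta(G_j,G)\le1/5\}$. Fix a target, say $G_1$, and use affine coordinates in which $G_1=\mathcal N(0,I)$. Then there are a matrix $Q\succeq0$, a set $\Omega$, and a division of the neighbourhoods into kept and discarded ones, with $\mathcal U_1$ kept, such that for $\omega(x)=\mathbf 1_\Omega(x)e^{-x^\top Qx/2}$:*

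1. *If $G$ lies in a discarded neighbourhood, then $\int\omega\,dG\le\xi$.*
2. *If $G,G'$ lie in the same kept neighbourhood, then $G(\Omega)\ge1-\xi$, $\|\vartheta(G)\|\le R$, and $\|\vartheta(G)-\vartheta(G')\|\lesssim d_{\rm TV}(G,G')$.*
3. *If $\Delta(G_1,G)\le1/2$, then $\kappa(G)\ge1/3$ and $\|\vartheta(G)-\vartheta(G')\|\ge c\,d_{\rm TV}(G,G')$ for every Gaussian $G'$.*

We call these data a *frame*. For $\vartheta=(\mu,S)$ let $e_\vartheta(t)=\exp(\mu^\top t+t^\top St/2)$. A *configuration* is a sum $f=\sum_ia_ie_{\vartheta_i}$ of at most $2k$ terms with $|a_i|\le1$ and $\|\vartheta_i\|\le R$.

Suppose that each component of a $k$-component GMM $F=\sum w_iH_i$ is assigned to a neighbourhood containing it. We put
$$f_F=\sum_{i\text{ kept}}w_i\kappa(H_i)e_{\vartheta(H_i)}.$$
The choice of assignment will not matter. A component within total variation distance $0.1$ of $\mathcal U_1$ has $\int\omega\,dH_i>\xi$, so it is always kept.

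**Definition 2.2 (Tests).** A *test* is a polynomial $P(t)$ of degree at most $D$ that is a product of factors $u^\top t$ with $\|u\|\le1$ and $t^\top Bt$ with $B$ symmetric and $\|B\|_F\le1$. It is *linear* if all its factors are of the first kind. We write $\langle P,f\rangle=P(\partial)f(0)$.

**Lemma 2.3.** *Every test $P$ and configuration $f$ satisfy $|\langle P,f\rangle|\lesssim1$. For every frame and test there is a function $\psi_P$ with $\sup|\psi_P|\lesssim1$ such that, for all $F$ as above,*
$$|\mathbb E_F\psi_P-\langle P,f_F\rangle|\lesssim\xi .$$
*In particular, $|\langle P,f_F-f_{F'}\rangle|\lesssim d_{\rm TV}(F,F')+\xi$.*

By multilinearity, moving each factor of a test by $\xi$ changes $\langle P,f\rangle$ by $\widetilde O(\xi)$. We may therefore replace any family of tests by a finite net. Let $\mathcal T_{\rm lin}$ be such a net for the linear tests, so that $\log|\mathcal T_{\rm lin}|\lesssim d$.

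## 3 A Dimension-Free Test

We begin in one dimension, where we measure pairs $(m,s)$ in the metric $\max\{|m-m'|,|s-s'|^{1/2}\}$. Write $M_r(g)=\max_{0\le l\le r}|g^{(l)}(0)|$.

**Lemma 3.1.** *Let $g(x)=\sum_{i=1}^Na_ie^{m_ix+s_ix^2/2}$ have real parameters with $|m_i|,|s_i|^{1/2}\le R'$, where $R'\ge1$. If $I$ is $\gamma$-separated and $\gamma\le2R'$, then*
$$\gamma^{2N-2}\Big|\sum_{i\in I}a_i\Big|\le C_N\,(R')^{2N-2}M_{2N-2}(g).$$

The next proposition carries the same exponent to $\mathbb R^d$. Its hypothesis is what about $1/\eta^2$ samples can verify, since they estimate $e^K$ bounded statistics to precision about $\eta\sqrt K$.

**Proposition 3.2.** *Let $\bar\vartheta_1,\dots,\bar\vartheta_N$ have norm at most $R$, where $N\le2k$, and let $I$ be $\gamma$-separated for these points, where $\gamma\le1$. There are finite families of tests $\mathcal T_K$, $1\le K\le d^2$, that depend only on these data, satisfy $\log|\mathcal T_K|\lesssim K$, and have the following property.*

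*Let $f=\sum a_ie_{\vartheta_i}$ be a configuration with $\|\vartheta_i-\bar\vartheta_i\|\le\gamma/L^C$ for all $i$. If $|\langle P,f\rangle|\le\eta\sqrt K$ for all $K$ and all $P\in\mathcal T_K$, then*
$$\gamma^{D}\Big|\sum_{i\in I}a_i\Big|\lesssim\eta+\xi .$$

Both proofs are in Appendix C.

## 4 Mixtures with Nearly Equal Moments

We now describe the components that survive tests of lower precision. The proof is in Appendix D.

**Proposition 4.1.** *Fix a configuration $f^\circ$ with at most $k$ terms. Let $f'$ range over configurations with at most $k$ terms and nonnegative coefficients that satisfy*
$$|\langle P,f'-f^\circ\rangle|\lesssim w\rho^2\quad\text{for every test }P.$$
*Let $\vartheta'$ be the parameter of a term of $f'$ whose coefficient is at least $w/3$.*

1. *The possible values of $\vartheta'$ are covered by $\exp\widetilde O(d)$ balls of radius $\widetilde O(\rho)$.*
2. *There is a linear space $\mathcal L$ of dimension $\widetilde O(1)$, depending only on $f^\circ$, with the following property. If also $|\langle P,f'-f^\circ\rangle|\lesssim w\rho^{2k}$ for every linear test, then $\vartheta'$ is within $\widetilde O(\rho)$ of $\mathcal L$.*

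## 5 Private List Decoding of the Components

Stage 1 is the only part of the algorithm that uses $\delta>0$. Its proof is in Appendix E.

**Lemma 5.1 (Stage 1).** *There is an $(\varepsilon,\delta)$-DP algorithm that takes*
$$\widetilde O\Big(\frac{d^2}{w^2\rho^4}+\frac{d^2}{\varepsilon w\rho^2}\Big)+\frac{C\log(1/\delta)}{\varepsilon w}$$
*samples from $F\in\mathcal F(w,\alpha)$ and, with probability $1-\beta/3$, returns a $k$-component GMM $\widehat F$ with $d_{\rm TV}(F,\widehat F)\le w\rho^2$.*

Given $\widehat F$, let $\mathcal U_1,\dots,\mathcal U_k$ be the neighbourhoods of its components, and let
$$\mathcal K=\{F'\in\mathcal F(w,\alpha):d_{\rm TV}(F',\widehat F)\le w\rho^2\}.$$

**Lemma 5.2.** *Every component of every $F'\in\mathcal K$ lies in some $\mathcal U_j$.*

*Proof.* Suppose that a component $G$ does not. By Theorem 1.3, it is at total variation distance at least $10^{-3}$ from every component of $\widehat F$. Form the frame whose centres are the components of $F'$ and $\widehat F$ and whose target is $G$.

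In $f_{F'}-f_{\widehat F}$, the term of $G$ has coefficient at least $w/3$. By Lemma 2.1(3), it is at distance at least $c$ from all negative terms. Fact A.2 gives a set $I$, separated by a constant, with $\sum_{i\in I}a_i\ge w/3$. By Lemma 2.3, all tests have value $\widetilde O(w\rho^2)$. Proposition 3.2, with $\bar\vartheta_i=\vartheta_i$, now gives $w\lesssim w\rho^2$. This is false when $C_*$ is large. □

From now on, *frame $j$* has the components of $\widehat F$ as centres and the $j$th one as target. A *patch* is a subset of a specified $\mathcal U_j$ with total variation diameter $\widetilde O(\rho)$.

**Lemma 5.3 (Stage 2).** *Given $\widehat F$, there is an $\varepsilon$-DP algorithm that takes*
$$n=\widetilde O\Big(\frac d{w^2\rho^{4k}}+\frac d{\varepsilon w\rho^{2k}}\Big)$$
*samples and returns $\exp\widetilde O(1)$ patches. If the samples come from $F\in\mathcal K$, then with probability $1-\beta/3$ every component of $F$ lies in one of the patches.*

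*Proof.* We treat each frame $j$ in turn. Consider the points $\vartheta(G)$, where $G\in\mathcal U_j$ is a component of a member of $\mathcal K$. By Lemma 2.3 and Proposition 4.1(1) with $f^\circ=f_{\widehat F}$, this set contains a $\rho_1$-net $X$ with $\rho\le\rho_1\lesssim\rho$ and $\log|X|\lesssim d$. The net depends only on $\widehat F$.

Let $F_n$ be the empirical distribution. Give $x\in X$ the score
$$s(x)=\inf_{F'}\ \max_{P\in\mathcal T_{\rm lin}}|\mathbb E_{F_n}\psi_P-\mathbb E_{F'}\psi_P|,$$
where $F'$ ranges over the members of $\mathcal K$ that have a component $G\in\mathcal U_j$ with $\|\vartheta(G)-x\|\le\rho_1$. This score has sensitivity $\widetilde O(1/n)$.

The algorithm runs for $T\lesssim1$ rounds and uses a radius $\rho_2$ with $\rho_1\le\rho_2\lesssim\rho$. Both are fixed below. In round $l$ it selects $x_l$ by the exponential mechanism, with budget $\varepsilon/kT$, among the points of $X$ at distance more than $4\rho_2$ from $\mathrm{span}(x_1,\dots,x_{l-1})$. It stops early if no point is eligible. It then takes a $\rho_2$-net of the ball of radius $R$ in the final span. For each net point $y$ it returns
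$$\{G\in\mathcal U_j:\|\vartheta(G)-y\|\le6\rho_2\}.$$
These are $\exp\widetilde O(1)$ sets, and they are patches by Lemma 2.1(3). Privacy follows from composition.

For utility, Hoeffding's inequality and Theorem 1.5 show that two events hold in all frames with probability $1-\beta/3$. First, the empirical means for $\mathcal T_{\rm lin}$ are within $w\rho^{2k}$ of their expectations. Second, every selected score is within $w\rho^{2k}$ of the best eligible score.

Let $G\in\mathcal U_j$ be a component of $F$, and let $x^*\in X$ be within $\rho_1$ of $\vartheta(G)$. Then $s(x^*)\le w\rho^{2k}$. If $x^*$ ever becomes ineligible, then $G$ lies in a returned patch. Suppose instead that $x^*$ is eligible in all $T$ rounds. Then $s(x_l)\le2w\rho^{2k}$ for every $l$. Proposition 4.1(2), now with $f^\circ=f_F$, places every $x_l$ within some $\rho_2\lesssim\rho$ of a single space of dimension at most $m\lesssim1$. This fixes $\rho_2$.

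Consider the matrix with columns $x_1,\dots,x_T$. By Gram–Schmidt, the product of its singular values exceeds $(4\rho_2)^T$. The largest $m$ of them are at most $R\sqrt T$, and the squares of the others sum to at most $T\rho_2^2$. For $T\ge2m$, the AM–GM inequality gives
$$(4\rho_2)^T<(R\sqrt T)^m(2\rho_2)^{T-m}.$$
This is false for a suitable $T\lesssim1$. □

## 6 Privately Learning GMMs

**Theorem 6.1 (Upper Bound).** *Fix $k\ge2$. Let $0<\alpha\le w\le c$, $\varepsilon\in(0,1]$ and $\beta,\delta\in(0,1)$. There is an $(\varepsilon,\delta)$-DP algorithm that, for every $F\in\mathcal F(w,\alpha)$, returns an accurate estimate with probability $1-\beta$ from*
$$L^C\left(\frac{d^2}{w^2\alpha^4}+\frac1{w^2\alpha^{8k-4}}+\frac{d^2}{\varepsilon w\alpha^2}+\frac1{\varepsilon w\alpha^{4k-2}}\right)+\frac{C\log(1/\delta)}{\varepsilon w}$$
*samples.*

It remains to describe Stage 3. For each $i\in[k]$, choose a patch from Stage 2 and an interval from a grid of mesh $w/10$. The corresponding *cell* consists of the members of $\mathcal F(w,\alpha)$ whose $i$th component and weight lie in the $i$th patch and interval. There are $\exp\widetilde O(1)$ nonempty cells $\theta$. Fix a representative $F_\theta$ of each.

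Two cells *conflict* if no permutation matches their representatives to within $\alpha/100$ in every component and $w/2$ in every weight.

**Lemma 6.2.** *There is a number $\eta\gtrsim w\alpha^D$ with the following property. For any conflicting cells $\theta,\theta'$, there are a frame and families of tests $\mathcal T_K$ with $\log|\mathcal T_K|\lesssim K$ such that*
$$\|F-F'\|_{\theta\theta'}:=\max_{K\le d^2}\ \max_{P\in\mathcal T_K}\frac{|\mathbb E_F\psi_P-\mathbb E_{F'}\psi_P|}{\sqrt K}\ \ge\ \eta\qquad\text{for all }F\in\theta,\ F'\in\theta'.$$

*Proof.* If some component $G$ of $F_\theta$ is more than $\alpha/100$ from all components of $F_{\theta'}$, let $I=\{G\}$. Otherwise every component of $F_\theta$ has a partner within $\alpha/100$. This matching is a bijection, because the components of each mixture are $\alpha$ apart. Since the cells conflict, the weights of some matched pair differ by more than $w/2$. Let $I=\{G,G'\}$ be that pair.

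Use the frame $j$ to which the patch of $G$ belongs. The members of $I$ are kept, and Lemma 2.1(3) applies to them by Theorem 1.3. So $I$ is $c\alpha$-separated among the parameters $\bar\vartheta_i$ of the kept components of the two representatives. Take the families $\mathcal T_K$ from Proposition 3.2.

Now let $F\in\theta$ and $F'\in\theta'$. By Lemma 2.1(2), the parameters of $f_F-f_{F'}$ are within $\widetilde O(\rho)$ of the $\bar\vartheta_i$. This is close enough for Proposition 3.2 when $C_*$ is large. In the first case, $|\sum_{i\in I}a_i|\ge w/3$. In the second, since $\kappa$ is $1$-Lipschitz in total variation,
$$\Big|\sum_{i\in I}a_i\Big|\ge\frac13\Big(\frac w2-\frac{2w}{10}\Big)-\frac\alpha{100}-\widetilde O(\rho)\ge\frac w{20}.$$
The claim follows from Proposition 3.2 and Lemma 2.3. □

We fix one such seminorm for each unordered conflicting pair.

---
**Algorithm 1** Private Parameter Learner

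**Input:** Three disjoint batches of samples.

1. Compute $\widehat F$ from the first batch (Lemma 5.1).
2. Compute the patches from the second batch (Lemma 5.3), and form the cells.
3. Let $F_n$ be the empirical distribution of the third batch. Give each cell the score
$$s(\theta)=\max_{\theta'\text{ conflicting with }\theta}\ \inf_{F'\in\theta}\|F_n-F'\|_{\theta\theta'},$$
where an empty maximum is $0$.
4. Select $\theta$ by the exponential mechanism with budget $\varepsilon$, and return $F_\theta$.

Return $\bot$ if Stage 1 does so or if there are no cells.

---

*Proof of Theorem 6.1.* Each stage is $(\varepsilon,\delta)$-DP in its own batch for every value of the earlier outputs. The batches are disjoint, so Algorithm 1 is $(\varepsilon,\delta)$-DP.

With probability $1-2\beta/3$, the first two stages succeed and $F$ lies in a cell $\theta^*$. Let the third batch have size $n=\widetilde O(\eta^{-2}+(\varepsilon\eta)^{-1})$. Apply Hoeffding's inequality with a union bound over conflicting pairs, values of $K$, and tests. With probability $1-\beta/6$, all the seminorms satisfy $\|F_n-F\|_{\theta\theta'}\le\eta/4$.

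On this event $s(\theta^*)\le\eta/4$, while Lemma 6.2 gives $s(\theta)\ge3\eta/4$ for every $\theta$ that conflicts with $\theta^*$. The scores have sensitivity $\widetilde O(1/n)$. By Theorem 1.5, with probability $1-\beta/6$ the selected cell does not conflict with $\theta^*$. Its representative then has component errors at most $\alpha/100+\widetilde O(\rho)\le\alpha$ and weight errors at most $w/2+w/10$.

Stages 1 and 3 account for the stated sample size. Stage 2 is absorbed because
$$\frac{2d}{\alpha^{4k}}\le\frac{d^2}{\alpha^4}+\frac1{\alpha^{8k-4}}\qquad\text{and}\qquad\frac{2d}{\alpha^{2k}}\le\frac{d^2}{\alpha^2}+\frac1{\alpha^{4k-2}}.\qquad\square$$

**Remark 6.3.** The guarantee persists if the samples come from a distribution within total variation distance $w\alpha^{4k-2}/L^C$ of $F$. Indeed, the analysis uses the samples only through Theorem 1.6 and through means of functions bounded by $\widetilde O(1)$. By Lemma F.1, no learner tolerates distance $Cw\alpha^{4k-2}$.

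### 6.1 Optimality

Every term in Theorem 6.1 is necessary. The proof is in Appendix F.

**Theorem 6.4 (Lower Bound).** *Fix $k\ge2$. Let $0<\alpha\le w\le c$, $\varepsilon\in(0,1]$ and $0<\delta\le(\varepsilon/d)^2$. Suppose that an $(\varepsilon,\delta)$-DP algorithm returns an accurate estimate of every $F\in\mathcal F(w,\alpha)$ with probability $0.99$ from $n$ samples. Then*
$$n\ge c\left(\frac{d^2}{w^2\alpha^4}+\frac1{w^2\alpha^{8k-4}}+\frac{d^2}{\varepsilon w\alpha^2}+\frac1{\varepsilon w\alpha^{4k-2}}+\frac{\log(1/\delta)}{\varepsilon w}\right).$$
*The first two terms do not require privacy.*

Setting $w=\alpha$ in Theorems 6.1 and 6.4 gives Theorem 1.1.

## References

- [AAL21] I. Aden-Ali, H. Ashtiani, C. Liaw. Privately learning mixtures of axis-aligned Gaussians. NeurIPS 2021.
- [AAL23] J. Arbas, H. Ashtiani, C. Liaw. Polynomial time and private learning of unbounded Gaussian mixture models. ICML 2023.
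- [AAL24] M. Afzali, H. Ashtiani, C. Liaw. Mixtures of Gaussians are privately learnable with a polynomial number of samples. arXiv:2309.03847.
- [ABK+26] M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis, V. Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878.
- [AH20] T. Ananyan, M. Hochster. Small subalgebras of polynomial rings and Stillman's conjecture. JAMS 2020.
- [AMN24] H. Ashtiani, M. Majid, S. Narayanan. Sample-efficient private learning of mixtures of Gaussians. arXiv:2411.02298.
- [ASZ21] J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. ALT 2021.
- [AUZ23] H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. ICML 2023.
- [BKSW19] M. Bun, G. Kamath, T. Steinke, Z. S. Wu. Private hypothesis selection. NeurIPS 2019.
- [Bui26] Q. D. Bui. Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146.
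- [BV08] S. C. Brubaker, S. Vempala. Isotropic PCA and affine-invariant clustering. FOCS 2008.
- [CKMST21] E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer, E. Tsfadia. Differentially-private clustering of easy instances. ICML 2021.
- [CWZ23] T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. 2023.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DS14] A. De, R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. STOC 2014.
- [DWYZ23] N. Doss, Y. Wu, P. Yang, H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. arXiv:2002.05818.
- [HK18] P. Heinrich, J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. Ann. Statist. 2018.
- [HKMN23] S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC 2023.
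- [HP15] M. Hardt, E. Price. Tight bounds for learning a mixture of two Gaussians. STOC 2015.
- [KMV10] A. Kalai, A. Moitra, G. Valiant. Efficiently learning mixtures of two Gaussians. STOC 2010.
- [KSSU19] G. Kamath, O. Sheffet, V. Singhal, J. Ullman. Differentially private algorithms for learning mixtures of separated Gaussians. NeurIPS 2019.
- [LM21] A. Liu, A. Moitra. Settling the robust learnability of mixtures of Gaussians. STOC 2021.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [MV10] A. Moitra, G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. FOCS 2010.
- [Sep26] Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.
- [Was26] Minimax Wasserstein rates for Gaussian mixtures with component-specific covariances. arXiv:2612.49006.
- [WY20] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist. 2020.

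## A Standard Facts

**Fact A.1.** *Take at most $C$ polynomials of degree at most two on the Euclidean or $\ell_1$ unit ball of $\mathbb R^p$, where $p\le C$. At some point of the ball, each has absolute value at least $c$ times its supremum norm.*

*Proof.* Normalize the nonzero polynomials to have supremum norm one. Their product is nonzero, so by compactness its supremum norm is at least $c$. □

**Fact A.2.** *Suppose that $N$ points of a metric space carry real coefficients, and that point $i$ is at distance at least $\gamma$ from all points with negative coefficients. Then $i$ lies in a $\gamma/N$-separated set that has no negative coefficients.*

*Proof.* Take the points reachable from $i$ by steps shorter than $\gamma/N$. □

**Fact A.3.** *If $W$ has codimension $r$, then $M-M_W$ has rank at most $2r$ and $\|M-M_W\|_F\le\sqrt{2r}\,\|M\|$.*

**Fact A.4 (Wick's Formula).** *For symmetric $S,B_1,\dots,B_r$,*
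$$\Big\langle\prod_{l=1}^rt^\top B_lt,\ e^{t^\top St/2}\Big\rangle=\sum_{\pi\in\mathfrak S_r}\ \prod_{\text{cycles }(l_1\dots l_p)\text{ of }\pi}2^{p-1}\operatorname{tr}(B_{l_1}S\cdots B_{l_p}S).$$

**Fact A.5.** *Let $\phi=\mathcal N(0,I)$ and $G=\mathcal N(\mu,\Sigma)$, where $\Sigma=I+S$ has eigenvalues $\lambda_l$.*

1. *The overlap of $G$ and $\phi$ is at most $\int\sqrt{G\phi}=e^{-\mu^\top(I+\Sigma)^{-1}\mu/4}\prod_l\big(2\sqrt{\lambda_l}/(1+\lambda_l)\big)^{1/2}$.*
2. *If $\Delta(\phi,G)\le1/5$, then $\int G^2/\phi=\det(I-S^2)^{-1/2}e^{\mu^\top(I-S)^{-1}\mu}\le2$. Hence $\mathbb E_Gh\le\sqrt{2\,\mathbb E_\phi h}$ whenever $0\le h\le1$.*
3. *If a signed density $\nu$ has Laplace transform $e^{\|t\|^2/2}\sum_r\langle T_r,t^{\otimes r}\rangle$ with symmetric tensors $T_r$, then $\int\nu^2/\phi=\sum_rr!\,\|T_r\|_F^2$.*

**Fact A.6.** *Let $p_1\ge\dots\ge p_m$ be norms on $\mathbb R^N$, $N\le2k$, that lie between $\xi\|\cdot\|$ and $CR\|\cdot\|$. Let $\tau\in(0,1]$ be a constant. If for every $j<m$ some $y\ne0$ has $p_j(y)\ge(1+\tau)p_{j+1}(y)$, then $m\lesssim1$.*

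*Proof.* Let $K_j$ be the unit ball of $p_j$. Scale $y$ so that $p_{j+1}(y)=1$, and put $s=\tau/4$. Then $K_{j+1}$ contains the disjoint sets $K_j$ and $(1-s)y+sK_j$. The volume therefore grows by a factor $1+s^N$ at each step. It can grow by at most $(CR/\xi)^N$ in total. □

## B Missing Proofs from Section 2

### B.1 Proof of Lemma 2.1

**The set $\Omega$.** Join two centres if their overlap is at least $\xi^3$, and let $J$ be the connected component of $G_1$. Put
$$\Omega=\bigcup_{i\in J}\bigcap_{j\notin J}\{x:G_i(x)>G_j(x)\}.$$
Then $G_i(\Omega^c)\le2k\xi^3$ for $i\in J$, and $G_j(\Omega)\le2k\xi^3$ for $j\notin J$. By Fact A.5(2), the same probabilities are at most $\xi$ throughout the respective neighbourhoods. Discard every $j\notin J$.

**The matrix $Q$.** Call a matrix *tame* if it equals $I+Y+Z$ with $\|Y\|_F\lesssim1$ and $\operatorname{rank}Z\lesssim1$. Transposes and products of boundedly many tame matrices are tame.

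Let $i,j$ be adjacent and let $\Sigma_i=T_iT_i^\top$. By Fact A.5(1), the matrix $T_i^{-1}\Sigma_jT_i^{-\top}$ has $O(L)$ eigenvalues outside $[1/2,2]$, and the others satisfy $\sum(\lambda-1)^2=O(L)$. So its square root $M$ is tame, and $\Sigma_j=(T_iM)(T_iM)^\top$. Following paths from $T_1=I$, we find that $\Sigma_j=I+Y_j+Z_j$ is tame for every $j\in J$. We may take $Y_j$ and $Z_j$ symmetric.

Let $U$ be spanned by the means $\mu_j$ and the ranges of the $Z_j$, for $j\in J$. Put $m=\max\{1,\dim U\}\lesssim1$ and $Q=\Pi_U/m$. Keep $j\in J$ if $\kappa(G_j)\ge\xi^3$, and discard it otherwise. Item 1 now follows from Fact A.5(2).

**Item 2.** Let $G=\mathcal N(\mu,\Sigma)$ lie in a kept $\mathcal U_j$. Then $\|\Sigma_{U^\perp}\|\lesssim1$. The matrix $\Sigma^Q=(\Sigma^{-1}+Q)^{-1}$ is the conditional covariance of $X\sim G$ given $\Pi_UX+\mathcal N(0,m\Pi_U)$. Hence $\Sigma^Q\preceq\Sigma_{U^\perp}+m\Pi_U$, and $\|\Sigma^Q\|\lesssim1$.

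The mean $\mu^Q$ minimizes $(x-\mu)^\top\Sigma^{-1}(x-\mu)+x^\top Qx$. The minimum value $\Phi(G)$ satisfies $\kappa(G)\le e^{-\Phi(G)/2}$. So $\Phi(G_j)\lesssim1$, and then $\Phi(G)\le C(\Phi(G_j)+1)\lesssim1$.

At the centre, $\Sigma_j^Q-I-Y_j$ has rank and spectral norm $\widetilde O(1)$, so $\|\Sigma_j^Q-I\|_F\lesssim1$. Also $\|\Pi_U\mu_j^Q\|^2\le m\Phi(G_j)$, and $\|\Pi_{U^\perp}\mu_j^Q\|^2\le\|(\Sigma_j)_{U^\perp}\|\Phi(G_j)$ because $\mu_j\in U$. Thus $\|\vartheta(G_j)\|\lesssim1$.

With $H=\Sigma^Q\Sigma^{-1}$, differentiation gives
$$d\Sigma^Q=H\,d\Sigma\,H^\top,\qquad d\mu^Q=H\,d\mu+H\,d\Sigma\,\Sigma^{-1}(\mu^Q-\mu).$$
Here $\|H\Sigma^{1/2}\|^2\le\|\Sigma^Q\|\lesssim1$ and $\|\Sigma^{-1/2}(\mu^Q-\mu)\|^2\le\Phi(G)\lesssim1$. So $\vartheta$ is $\widetilde O(1)$-Lipschitz on the convex set $\mathcal U_j$, in parameters whitened by $\Sigma_j$. Together with Theorem 1.3, this proves item 2.

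**Item 3.** Jensen's inequality gives $\kappa(G)\ge\exp(-\mathbb E_G[x^\top Qx]/2)\ge e^{-7/8}>1/3$. In particular, $\mathcal U_1$ is kept. The spectra of $\Sigma$ and $\Sigma^Q$ lie in $[1/3,3/2]$, and both means are bounded. So the inverse map
$$\Sigma=((\Sigma^Q)^{-1}-Q)^{-1},\qquad\mu=\Sigma(\Sigma^Q)^{-1}\mu^Q$$
is $C$-Lipschitz on a ball of radius $c$ about $\vartheta(G)$. Inside this ball use $d_{\rm TV}\le C\Delta$, and outside it use $d_{\rm TV}\le1$. □

### B.2 Proof of Lemma 2.3

Let $H_P(x)=P(\partial_t)e^{t^\top x-\|t\|^2/2}|_{t=0}$. Under $\mathcal N(\mu,I+S)$, with $\vartheta=(\mu,S)$,
$$\mathbb EH_P=\langle P,e_\vartheta\rangle,\qquad\mathbb EH_P^2=P(\partial_t)P(\partial_{t'})\big[e_\vartheta(t)e_\vartheta(t')e^{t^\top(I+S)t'}\big]_{t=t'=0}.$$
Each right side expands into boundedly many products of three kinds of terms:

- traces $\operatorname{tr}(BS)$;
- traces that contain at least two matrices $B$ from the test;
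- matrix products between two vectors, each of which is $\mu$ or comes from a linear factor.

All of these are at most $CR^C$ in absolute value when $\|\vartheta\|\le R$. This proves the first claim.

By Gaussian hypercontractivity, $\|H_P\|_p\le p^{D/2}\|H_P\|_2$ for $p\ge2$. Taking $p$ of order $L$ shows that clipping $H_P$ at a level $\widetilde O(1)$ changes its mean by at most $\xi$. Let $\psi_P$ be $\omega$ times the clipped polynomial. By Lemma 2.1, its expectation is $\widetilde O(\xi)$ under a discarded component, and $\kappa(G)\langle P,e_{\vartheta(G)}\rangle\pm\widetilde O(\xi)$ under a kept component $G$. □

## C Missing Proofs from Section 3

### C.1 Proof of Lemma 3.1

A nontrivial linear combination of $N$ univariate Gaussian densities with distinct variances has at most $2N-2$ zeros [KMV10; MV10]. By perturbation, every combination of $N$ Gaussian densities has at most $2N-2$ sign changes. We combine this with a compactness argument in the style of [HK18].

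By rescaling $x$, assume that $R'=1$. We prove the lemma by induction on $N$, together with
$$M_r(g)\le C_{N,r}M_{2N-2}(g)\quad\text{for every }r.\tag{C.1}$$
The case $N=1$ is clear.

Dividing $g$ by its first exponential changes each $M_r$ by a bounded factor. So assume that $m_1=s_1=0$, and put $\lambda=\max_i\max\{|m_i|,|s_i|^{1/2}\}\le2$. Both claims are trivial if $\lambda=0$. The lemma is also trivial unless $I$ is proper and nonempty, in which case $\gamma\le2\lambda$.

The function $\tilde g(x)=g(x/\lambda)$ satisfies $M_{2N-2}(\tilde g)\le C\lambda^{-(2N-2)}M_{2N-2}(g)$. So both claims for $\tilde g$ imply them for $g$, and they also give
$$|g^{(r)}(0)|\le C_{N,r}\,\lambda\,M_{2N-2}(g)\quad\text{for }r>2N-2.\tag{C.2}$$
We may therefore assume that $\lambda=1$.

Suppose that one of the claims fails along a sequence. Pass to a subsequence on which all $(m_i,s_i)$ converge. There are at least two distinct limits. Grouping terms by their limits writes $g=\sum_jg_j$, where each $g_j$ has fewer than $N$ terms. Normalize so that $\max_jM_{2N-2}(g_j)=1$. (If this maximum were zero, both left sides would vanish by induction.) By induction the left sides of both claims are bounded, so $M_{2N-2}(g)\to0$.

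Apply (C.2) to each $g_j$ divided by one of its exponentials. Along a further subsequence, the Taylor coefficients of $g$ converge to those of $g_\infty=\sum_jp_je^{q_j}$. Here the $q_j$ are the distinct limiting exponents, and the $p_j$ are polynomials, not all zero. Distinct exponentials of this form are linearly independent over the polynomials, so $g_\infty\not\equiv0$.

The function $e^{x^2}g$ is the Laplace transform of $h=\sum a_i\mathcal N(m_i,2+s_i)$. Likewise, $e^{x^2}g_\infty$ is the Laplace transform of a nonzero sum $h_\infty$ of polynomial multiples of Gaussian densities. All moments of $h$ converge to those of $h_\infty$, and the moments of $h_\infty$ of order at most $2N-2$ vanish.

By the bound on sign changes, there is a polynomial $\pi$ of degree at most $2N-2$, with unit coefficient vector, such that $\pi h\ge0$. Along a subsequence, $\pi\to\pi_\infty\ne0$. For every polynomial $p$,
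$$\Big(\int p\,\pi h\Big)^2\le\int\pi h\cdot\int p^2\pi h\longrightarrow0.$$
So all moments of $\pi_\infty h_\infty$ vanish. Its Laplace transform is entire, so $\pi_\infty h_\infty\equiv0$. This is a contradiction. □

### C.2 Regular Subspaces

Tests see the tensor $\sum a_iS_i^{\otimes r}$ only after symmetrization. We show that symmetrization loses nothing once a few directions are deleted.

Given the matrices $S_i$ of a configuration, write $S(y)=\sum y_iS_i$. Fix a small constant $\tau$. Call a subspace $W$ *regular* if
$$\|S(y)_W\|^2\le\tau^2\big(\|S(y)_W\|_F^2+\xi^2\|y\|^2\big)\quad\text{for all }y.$$
If this fails for $y$, we call a top eigenvector of $S(y)_W$ *offending*. Passing to any subspace of $W$ orthogonal to that vector multiplies the bracket at $y$ by at most $1-\tau^2$. The bracket never increases when $W$ shrinks. By Fact A.6, only $\widetilde O(1)$ such steps are possible.

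**Lemma C.1.** *If $W$ is regular, $r\le D/2$ and $|\tilde a_i|\lesssim1$, then*
$$\Big\|\sum_i\tilde a_i(S_i)_W^{\otimes r}\Big\|_F\lesssim\xi+\sup\Big|\sum_i\tilde a_i\Big\langle\prod_{l=1}^rt^\top B_lt,\ e^{t^\top S_it/2}\Big\rangle\Big|,$$
*where the supremum is over symmetric $B_l$ with range in $W$ and $\|B_l\|_F\le1$.*

*Proof.* Let $Y_1,Y_2,\dots$ be the left singular vectors of the map $y\mapsto S(y)_W$ whose singular values are at least $\xi$. They are at most $2k$ orthonormal matrices, and regularity gives $\|Y_j\|^2\le2\tau^2$. Replace each $(S_i)_W$ by its projection $\sum_jx_{ij}Y_j$. This changes both sides by $\widetilde O(\xi)$.

Let $X$ be the maximum of $|\sum_i\tilde a_ix_{ij_1}\cdots x_{ij_r}|$ over index tuples, and take $B_l=Y_{j_l}$ for a maximizing tuple. In Fact A.4, the identity permutation contributes $\pm X$. Every other permutation has a cycle of length at least two. That cycle expands into traces of four or more matrices $Y_j$, each of absolute value at most $2\tau^2$. So the other permutations contribute at most $C\tau^2X\le X/2$ in total. The supremum is therefore at least $X/2$, while the tensor has norm at most $CX$. □

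### C.3 Proof of Proposition 3.2

The tests are built from a vector $u$ and a symmetric matrix $A$ with $\|u\|\le1$ and $\|A\|_F\le1$. Steps 1–3 hold uniformly over such pairs. Step 4 chooses the pair from the points $\bar\vartheta_i$.

**Step 1: the tests.** Let $\Lambda=8kL$, so that $\Lambda\lesssim1$. Order an eigenbasis of $A$ by decreasing absolute eigenvalue. Cut it into consecutive blocks spanning $V_1,V_2,\dots$, where $\dim V_b=\Lambda^b$ until the basis runs out. There are at most $L$ nonzero blocks, and
$$\|A_{V_b}\|\le\Lambda^{-(b-1)/2}\lesssim\Lambda^{-b/2}.\tag{C.3}$$

Call a subspace $E$ *split* if $E=\bigoplus_b(E\cap V_b)$. Its *cost* is $\sum_b\dim V_b\cdot\dim(E\cap V_b)$, which is at most $d^2$. Consider the tests in which every factor is $u^\top t$, or $t^\top At$, or $t^\top Bt$ with the range of $B$ inside a split subspace of cost at most $K$.

Such a subspace is specified by its block dimensions and at most $K$ real numbers, and it has dimension at most $\sqrt{LK}$. These tests therefore have a net $\mathcal T_K$ with $\log|\mathcal T_K|\lesssim K$. Put $\eta'=\eta+\xi$. The hypothesis gives $|\langle P,f\rangle|\lesssim\eta'\sqrt K$ for all of these tests.

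**Step 2: a subspace adapted to $f$.** Write $\vartheta_i=(\mu_i,S_i)$. Define $E_0=\{0\}$ and
$$E_l=V_l+E_{l-1}+\sum_{b,i}\Pi_{V_b}S_iE_{l-1}.$$
These are nested split subspaces with $S_iE_{l-1}\subseteq E_l$. By induction, $\dim E_l\le\Lambda^l+(1+2kL)\dim E_{l-1}\le2\Lambda^l$.

For $1\le l\le b$, the *piece* $(l,b)$ is the orthogonal complement of $E_{l-1}\cap V_b$ in $E_l\cap V_b$. It has *level* $l$ and *height* $l+b$. The pieces form an orthogonal decomposition of $\mathbb R^d$. Since the $S_i$ are symmetric,
$$S_i\text{ has no entries between pieces whose levels differ by more than one.}\tag{C.4}$$

We now shrink the pieces, which preserves (C.4). Let $W$ be the sum of the current pieces, and let $W_h$ be the sum of those of height at most $h$. To *delete* a vector means to intersect every piece with its orthogonal complement. First delete all $\mu_i$ and $S_iu$. Then, as long as some $W_h$ is not regular, delete an offending eigenvector.

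There are at most $L^2$ pieces and $2L$ heights, and each height triggers $\widetilde O(1)$ deletions. So the process ends with every $W_h$ regular and $\operatorname{codim}W\le r_0$, where $r_0\lesssim1$ does not depend on $u$ or $A$. Since $W_h\cap V_b\subseteq E_{h-b}$ for $b<h$, and is zero otherwise, $W_h$ has cost $\widetilde O(\Lambda^h)$.

**Step 3: controlling the bias.** Put
$$m_i=u^\top\mu_i,\qquad s_i=u^\top S_iu,\qquad\sigma_i=\operatorname{tr}(A_WS_i).$$
Fix $p\le D$, and let $\tilde a_i=a_i\frac{d^p}{dx^p}e^{m_ix+s_ix^2/2}\big|_{x=0}$. Since $W$ is orthogonal to all $\mu_i$ and $S_iu$, every polynomial $P$ in $\Pi_Wt$ satisfies
$$\langle(u^\top t)^pP,f\rangle=\sum_i\tilde a_i\langle P,e^{t^\top S_it/2}\rangle.\tag{C.5}$$
We claim that, for all $h\ge0$ and all $j,r\ge0$ with $p+2(j+r)\le D$,
$$\Big\|\sum_i\tilde a_i\sigma_i^j(S_i)_{W_h}^{\otimes r}\Big\|_F\lesssim\Lambda^{h/2}\eta'.\tag{C.6}$$
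We use induction on $j$. Let $B_1,\dots,B_r$ have range in $W_h$ and Frobenius norm at most one, and set
$$P=(t^\top A_Wt)^j\prod_{l=1}^rt^\top B_lt.$$

*The left side of (C.5).* Write $A_b=A_{W\cap V_b}$ and $Z_b=A_b-A_{V_b}$, so that $A_W=\sum_bA_b=A+\sum_bZ_b$. By Fact A.3 and (C.3), $\|Z_b\|_F\lesssim\Lambda^{-b/2}$, and the range of $Z_b$ is a subspace of $V_b$ of cost $\widetilde O(\Lambda^b)$.

Expand each copy of $A_W$ as $A+\sum_bZ_b$. This produces $\widetilde O(1)$ terms. By Step 1, a term containing $Z_{b_1},\dots,Z_{b_q}$ contributes at most
$$\widetilde O\big(\Lambda^{-(b_1+\dots+b_q)/2}\,\Lambda^{\max\{h,b_1,\dots,b_q\}/2}\,\eta'\big)\lesssim\Lambda^{h/2}\eta'.$$
So the left side of (C.5) is $\widetilde O(\Lambda^{h/2}\eta')$.

*The right side of (C.5).* Apply Fact A.4. The permutations that fix all $j$ copies of $A_W$ contribute
$$\sum_i\tilde a_i\sigma_i^j\Big\langle\prod_lt^\top B_lt,\ e^{t^\top S_it/2}\Big\rangle.\tag{C.7}$$
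When $j=0$ there are no other permutations. Otherwise, consider one that fixes exactly $j'<j$ copies. Its summand is a constant times $\sigma_i^{j'}$ times a product of traces containing $r'=r+j-j'$ copies of $S_i$. Expand each remaining copy of $A_W$ as $\sum_bA_b$. Fix one of the $\widetilde O(1)$ resulting terms, and let $\bar b$ be the sum of its block indices. The product of traces has two properties.

(i) *As a multilinear form in the copies of $S_i$, it has norm $\widetilde O(\Lambda^{-\bar b/2})$ with respect to the Frobenius norm.* Every $A_b$ lies in a cycle with at least two copies of $S_i$. So it can be bounded in spectral norm, by (C.3).

(ii) *It is unchanged when $S_i$ is replaced by $(S_i)_{W_{h'}}$, where $h'=h+\bar b+1$.* Each copy of $S_i$ sits between two factors, and by (C.4) it only joins pieces whose levels differ by at most one. Between two factors $B_l$, the pieces joined have height at most $h$. Between $B_l$ and $A_b$, the piece in $V_b$ has level at most $h$, and hence height at most $h+b$. Between $A_b$ and $A_{b'}$, the levels are at most $b'+1$ and $b+1$ respectively, so both heights are at most $b+b'+1$.

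Now expand the matrices $(S_i)_{W_{h'}}$ in an orthonormal basis of their span, which has dimension at most $2k$. By (i), (ii) and the induction hypothesis, the sum of this term over $i$ is at most
$$\widetilde O(\Lambda^{-\bar b/2})\,\Big\|\sum_i\tilde a_i\sigma_i^{j'}(S_i)_{W_{h'}}^{\otimes r'}\Big\|_F\lesssim\Lambda^{-\bar b/2}\Lambda^{h'/2}\eta'\lesssim\Lambda^{h/2}\eta'.$$
Hence (C.7) is $\widetilde O(\Lambda^{h/2}\eta')$ for all choices of the $B_l$. Lemma C.1, applied on $W_h$ with coefficients $\tilde a_i\sigma_i^j$, gives (C.6).

Take $r=h=0$ in (C.6), for every $p$. It follows that, for all $|z|\le1$,
$$g_z(x)=\sum_ia_ie^{m_ix+(s_i+z\sigma_i)x^2/2}\quad\text{satisfies}\quad M_D(g_z)\lesssim\eta'.\tag{C.8}$$

**Step 4: choosing $u$ and $A$.** Let $\zeta$ be a sufficiently small constant multiple of $r_0^{-1/2}$. For $i\in I$ and $i'\notin I$, write $\bar\vartheta_i-\bar\vartheta_{i'}=(v,Y)$. Assign the pair to one of three types:

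1. $\|v\|\ge\gamma/2$;
2. $\|Y\|_F\ge\gamma/2$ and $\|Y\|\ge\zeta\|Y\|_F$;
3. $\|Y\|_F\ge\gamma/2$ and $\|Y\|<\zeta\|Y\|_F$.

Apply Fact A.1 in the span of the vectors $v$ of type 1 and the top eigenvectors of the matrices $Y$ of type 2. This gives $u$ with $|u^\top v|\ge c\gamma$ for type 1 and $|u^\top Yu|\ge c\zeta\gamma$ for type 2.

Apply it again to combinations of the matrices $Y/\|Y\|_F$ of type 3, with coefficients in the $\ell_1$ unit ball. This gives $A$ with $\|A\|\le\zeta$ and $|\operatorname{tr}(AY)|\ge c\|Y\|_F$ for type 3. By Fact A.3, $\|A-A_W\|_F\le\sqrt{2r_0}\,\zeta$. So also $|\operatorname{tr}(A_WY)|\ge c\|Y\|_F/2$.

Since $\|\vartheta_i-\bar\vartheta_i\|\le\gamma/L^C$, every such pair satisfies
$$\max\{|m_i-m_{i'}|,\ |s_i-s_{i'}|,\ |\sigma_i-\sigma_{i'}|\}\gtrsim\gamma.$$
By Fact A.1 there is a $z\in[-1,1]$ for which $I$ is $\gamma'$-separated among the exponents of $g_z$, for some $\gamma\lesssim\gamma'\le1$. Lemma 3.1 and (C.8) complete the proof. □

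## D Missing Proofs from Section 4

*Proof of Proposition 4.1.* Pad $f^\circ$ with zero coefficients so that it has $k$ terms, with parameters $(\mu_j^\circ,S_j^\circ)$. Write $S^\circ(y)=\sum_jy_jS_j^\circ$, $f=f'-f^\circ$ and $\vartheta'=(\mu',S')$.

**Part 1.** As in Appendix C.2, there is a subspace $W$ of codimension at most $r_1\lesssim1$ that is orthogonal to all the means of $f$ and regular for its matrices. Lemma C.1 with $r=2$ gives
$$\Big\|\sum_ia_i'(S_i')_W^{\otimes2}-\sum_ja_j^\circ(S_j^\circ)_W^{\otimes2}\Big\|_F\lesssim w\rho^2.$$
Consider the left singular vectors of $y\mapsto S^\circ(y)_W$ whose singular values are at least $\sqrt\xi$. Let $Y$ be the component of $S'_W$ orthogonal to their span. If $Y\neq0$, pair the displayed tensor with $Y^{\otimes2}/\|Y\|_F^2$. The terms of $f^\circ$ contribute at most $k\xi$, and those of $f'$ are nonnegative. Hence $w\|Y\|_F^2\lesssim w\rho^2$. In other words,
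$$\|(S'-S^\circ(y))_W\|_F\lesssim\rho\quad\text{for some }y\text{ with }\|y\|\le R/\sqrt\xi.\tag{D.1}$$
So $S'$ is within $\widetilde O(\rho)$ of $S^\circ(y)+Z$, where $Z$ has rank at most $2r_1$. The triple $(\mu',y,Z)$ is described by $\widetilde O(d)$ real numbers of size $e^{O(L)}$. Discretizing them proves Part 1.

**Part 2: the space $\mathcal L$.** For a subspace $V$, define the norm
$$p_V(y)=\max\{\|S^\circ(y)_V\|,\ \xi\|y\|\}.$$
Start from the orthogonal complement of the $\mu_j^\circ$. Whenever a subspace of relative codimension at most $r_1+3k^2$ more than halves this norm at some $y$, pass to that subspace. By Fact A.6, the process ends at a subspace $V$ of codimension $\widetilde O(1)$ such that
$$p_V\le2p_{V'}\quad\text{for every }V'\subseteq V\text{ of relative codimension at most }r_1+3k^2.\tag{D.2}$$
This subspace depends only on $f^\circ$. Put
$$\mathcal L=V^\perp\times\mathrm{span}\{S_j^\circ,\ (S_j^\circ)_V:j\in[k]\}.$$

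**The mean.** Suppose that $\Pi_V\mu'\ne0$, and let $u_0$ be the unit vector in that direction. We construct a complex direction along which $f^\circ$ collapses to a single term while all exponents remain real. This lowers the exponent in Lemma 3.1 from $4k-2$ to $2k$.

For a unit vector $u\in V$, let $q(u)=(u^\top S_j^\circ u)_j\in\mathbb R^k$. Then $|y^\top q(u)|\le p_V(y)$ for all $y$. For $l=1,\dots,k$ we choose $y_l$, $u_l$ and $q_l$ as follows.

Take $y_l$ orthogonal to $q_1,\dots,q_{l-1}$ with $p_V(y_l)=1$. Let $V'$ consist of the vectors of $V$ that are orthogonal to all means of $f'$, and to $Su_0,\dots,Su_{l-1}$ for every matrix $S$ of $f$. By (D.2), $p_{V'}(y_l)\ge1/2$. There are two cases.

- Some unit vector $u_l\in V'$ has $|y_l^\top q(u_l)|\ge1/2$. Put $q_l=q(u_l)$.
- Otherwise $\xi\|y_l\|\ge1/2$. Put $u_l=0$ and $q_l=\xi y_l/\|y_l\|$.

The matrix $(y_l^\top q_{l'})$ is triangular. In absolute value, its entries are at most one and its diagonal entries are at least $1/2$. Hence $q(u_0)=\sum_l\lambda_lq_l$ with $|\lambda_l|\le C$. Define
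$$v=u_0+\sum_l\sqrt{-\lambda_l}\,u_l\in\mathbb C^d.$$
For every matrix $S$ of $f$ the cross terms vanish, so $v^\top Sv=u_0^\top Su_0-\sum_l\lambda_lu_l^\top Su_l$ is real. Moreover,
$$v^\top S_j^\circ v=O(\xi),\qquad v^\top\mu_j^\circ=0,\qquad v^\top\mu_i'=u_0^\top\mu_i'.$$

Consider $g(x)=f'(xv)-\sum_ja_j^\circ$, a real sum of at most $k+1$ exponentials. Its derivatives of order at most $2k$ at zero are within $O(\xi)$ of those of $f(xv)$. The latter are bounded combinations of values of linear tests. So $M_{2k}(g)\lesssim w\rho^{2k}$. Only the constant term of $g$ can have a negative coefficient. Fact A.2 and Lemma 3.1 give $w|u_0^\top\mu'|^{2k}\lesssim w\rho^{2k}$. That is, $\|\Pi_V\mu'\|\lesssim\rho$.

**The covariance.** Let $\Gamma=\min_j\|S'-S_j^\circ\|$. Apply Fact A.1 in the span of the top eigenvectors of the matrices $S'-S_j^\circ$. This gives $u$ with $\|u\|\le1$ and $|u^\top(S'-S_j^\circ)u|\ge c\Gamma$ for all $j$. Now apply Fact A.2 and Lemma 3.1 to $f(xu)$, with separation $c\sqrt\Gamma$. We obtain $w\Gamma^{2k-1}\lesssim w\rho^{2k}$. So $\|S'-S_j^\circ\|\lesssim\rho$ for some $j$.

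Take $W$ and $y$ from (D.1). Put $V'=V\cap W$, and let $y'$ be $y$ minus the $j$th basis vector. Then
$$\|(S'-S_j^\circ-S^\circ(y'))_{V'}\|_F\lesssim\rho.$$
It follows that $\|S^\circ(y')_{V'}\|\lesssim\rho$. Also $\xi\|y'\|\lesssim\rho$, so (D.2) gives $\|S^\circ(y')_V\|\lesssim\rho$.

The matrix $M=S'-S_j^\circ-S^\circ(y')_V$ therefore has $\|M\|\lesssim\rho$ and $\|M_{V'}\|_F\lesssim\rho$. Since $V'$ has codimension $\widetilde O(1)$, Fact A.3 gives $\|M\|_F\lesssim\rho$. So $\vartheta'$ is within $\widetilde O(\rho)$ of $\mathcal L$. □

## E Missing Proofs from Section 5

*Proof of Lemma 5.1.* Split the batch into two parts. On the first, of size $n$, we run a truncated exponential mechanism in the style of [HKMN23].

Let $\mathcal Q$ be the class of intersections of $k$ sets defined by quadratic inequalities. It has VC dimension $O(d^2)$. Write $\|\nu\|_{\mathcal Q}=\sup_{E\in\mathcal Q}|\nu(E)|$. We need two observations.

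(i) *If $k$-component GMMs satisfy $\|F-F'\|_{\mathcal Q}\le w/2$, then every component $G$ of $F$ with weight at least $w$ has overlap at least $w/8k$ with a component of $F'$.* Otherwise, the set $E=\bigcap_j\{G>G_j'\}$ has $F(E)\ge7w/8$ and $F'(E)\le w/8$.

(ii) *The Gaussians that have overlap at least $w/8k$ with a given Gaussian admit a total variation $\xi$-cover of size $\exp\widetilde O(d^2)$.* After whitening, Fact A.5(1) bounds $\|\mu\|$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ by $e^{O(L)}$, so a grid suffices.

The candidates are mixtures whose components come from a maximal set of Gaussians at pairwise distance at least $w/100$. Their weights come from a $w/100$-net, of size $e^{O(L)}$, of the weight vectors with entries at least $w$. Put $s(F')=n\|F'-F_n\|_{\mathcal Q}$, which has sensitivity one, and let $T=nw/4$. By (i) and (ii), on every dataset at most $M=\exp\widetilde O(d^2)$ candidates have $s<T$.

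Give each candidate with $s<T$ the mass $e^{\varepsilon(T-s)/2}$, and give $\bot$ the mass $6M/\delta$. Sample in proportion to mass.

**Privacy.** Let $m,m'$ be the masses on neighbouring datasets. A candidate that has positive mass on only one of them has mass at most $2$ there. So $m(E)\le e^{\varepsilon/2}m'(E)+2M$ for every event $E$, and symmetrically. Both total masses are at least $6M/\delta$. The output probabilities therefore satisfy
$$\mathbb P(E)\le e^{\varepsilon/2}(e^{\varepsilon/2}+\delta/3)\,\mathbb P'(E)+\delta/3\le e^\varepsilon\mathbb P'(E)+\delta.$$

**Utility.** Take $n=\widetilde O(d^2/w^2+d^2/(\varepsilon w))+C\log(1/\delta)/(\varepsilon w)$. By the VC inequality, $\|F-F_n\|_{\mathcal Q}\le w/20$ with probability $1-\beta/9$. Some candidate then has score at most $T/2$, so $\bot$ has probability at most $(6M/\delta)e^{-\varepsilon T/4}\le\beta/9$. Any other output $F'$ satisfies $\|F-F'\|_{\mathcal Q}\le w/2$.

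By (i) and (ii), such an $F'$ determines $\exp\widetilde O(d^2)$ mixtures, one of which is within $w\rho^2/4$ of $F$. Apply Theorem 1.6 to them on the second part of the batch, with failure probability $\beta/9$. □

## F Missing Proofs from Section 6

This appendix proves Theorem 6.4. It suffices to prove each term separately.

We use the coupling form of group privacy, as in [ASZ21]. If $d_{\rm TV}(F,F')\le p$, samples of size $n$ can be coupled so that, with probability $0.9$, they differ in at most $10np$ entries. So for every output event $E$,
$$\mathbb P_F(E)\le0.1+e^{10np\varepsilon}\,\mathbb P_{F'}(E)+\frac\delta\varepsilon\big(e^{10np\varepsilon}-1\big).\tag{F.1}$$

### F.1 The Terms Without $d$ or $\delta$

As in [HP15], we match moments. The means must be distinct, since this is what keeps the components $\alpha$ apart.

**Lemma F.1.** *There are $F,F'\in\mathcal F(w,\alpha)$ with $\chi^2(F'\|F)\le Cw^2\alpha^{2D}$ such that some component of $F$ is more than $2\alpha$ from every component of $F'$.*

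*Proof.* By taking products with $\mathcal N(0,I_{d-1})$, we may assume that $d=1$. We first show that for every $r\ge0$ there is a function
$$g(x)=p(x)+\sum_{i=1}^ra_ie^{m_ix+s_ix^2/2},\qquad\deg p\le2,$$
with the following properties:

- the $a_i$ have any prescribed signs, and the $m_i$ are distinct and nonzero;
- $g$ vanishes at zero to order exactly $h=2r+2$;
- the map from $(p,a,m,s)$ to the Taylor coefficients of orders below $h$ is a submersion at $g$.

For $r=0$ take $g=\pm x^2$. For the inductive step, let $g=\kappa x^h+\cdots$ with $\kappa\ne0$. The submersion provides a smooth family $g_y$ of the same form, with $g_0=g$, whose first $h$ coefficients are $y_0,\dots,y_{h-1}$. Set $y_l=\lambda^{h-l}z_l$ and consider
$$\lambda^{-h}g_y(\lambda x)+a\,e^{mx-x^2/2}.$$
Its Taylor coefficients extend smoothly to $\lambda=0$. There they are the coefficients of
$$\sum_{l<h}z_lx^l+\kappa x^h+a\sum_l\mathrm{He}_l(m)\frac{x^l}{l!},$$
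where $\mathrm{He}_l$ is the $l$th Hermite polynomial.

Choose a nonzero root $m$ of $\mathrm{He}_{h+1}$. Then $\mathrm{He}_h(m)$ and $\mathrm{He}_{h+2}(m)$ are nonzero. Put $a=-\kappa\,h!/\mathrm{He}_h(m)$, and choose $z$ to cancel the coefficients of order below $h$. The series now vanishes to order exactly $h+2$.

Since $\mathrm{He}_{h+1}'=(h+1)\mathrm{He}_h$, the Jacobian of the first $h+2$ coefficients with respect to $(z,a,m)$ is triangular and invertible. The implicit function theorem gives the required function for small $\lambda>0$.

Either sign of $a$ can be achieved. For $h=2$, choose the sign of $\pm x^2$. For $h\ge4$, the two largest roots of $\mathrm{He}_{h+1}$ are positive, and by interlacing $\mathrm{He}_h$ has opposite signs at them. This completes the induction.

Now take $r=2k-2$, so that $h=D$, with $k-1$ coefficients of each sign. Let $G_i=\mathcal N(\lambda m_i,1+\lambda^2s_i)$ and $w_0=1-\upsilon\sum_{a_i>0}a_i$. Define
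$$F=w_0\mathcal N(0,1)+\upsilon\sum_{a_i>0}a_iG_i,$$
$$F'=(w_0-\upsilon p_0)\,\mathcal N(\lambda\upsilon m_0,\,1+\lambda^2\upsilon s_0)+\upsilon\sum_{a_i<0}|a_i|G_i.$$
The Laplace transform of $F-F'$ is $e^{x^2/2}\,\upsilon\,g^{\upsilon}(\lambda x)$. The function $g^\upsilon$ extends smoothly to $\upsilon=0$, where it has the form of $g$ with $p(x)=p_0-m_0x-s_0x^2/2$.

By the submersion property, for all small $\upsilon$ we can adjust the parameters by $O(\upsilon)$ so that $g^\upsilon$ vanishes to order $D$. In particular, $F'$ then has total mass one. Take $\upsilon=Cw$ and $\lambda=C\alpha$. The conditions on weights hold, and those on distances follow from Theorem 1.3.

Finally, $|g^\upsilon(x)|\le Ce^{C|x|^2}$ on $\mathbb C$. By Cauchy's estimate, its $l$th Taylor coefficient is at most $C^{l+1}/\sqrt{l!}$. Since $F\ge\phi/2$, Fact A.5(3) gives
$$\chi^2(F'\|F)\le C\upsilon^2\sum_{l\ge D}(C\lambda)^{2l}\le Cw^2\alpha^{2D}.\qquad\square$$

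No estimate is accurate for both $F$ and $F'$, so the learner distinguishes them. By tensorization of $\chi^2$, this requires $n\ge c/(w^2\alpha^{2D})$. Moreover, $d_{\rm TV}(F,F')\le Cw\alpha^D$ and $\delta\le\varepsilon$. So (F.1) gives $n\ge c/(\varepsilon w\alpha^D)$.

### F.2 The Terms With $d$

We use the score attack of [CWZ23]. Identify symmetric matrices isometrically with $\mathbb R^p$, where $p=d(d+1)/2$. Let $h=C_1\alpha/\sqrt p$ for a large constant $C_1$. Draw the coordinates of $S$ independently from the density $h^{-1}\cos^2(\pi(x-2h)/2h)$ on $[h,3h]$, which has Fisher information $\pi^2/h^2$.

With $w_0=1-(k-1)w$ and $S_0=-(w/w_0)S$, let
$$F_S=w_0\mathcal N(0,I+S_0)+w\mathcal N(0,I+S)+w\sum_{j=1}^{k-2}\mathcal N(10je_1,I).$$
By Theorem 1.3, $F_S\in\mathcal F(w,\alpha)$.

In an accurate estimate, the first component is recognized by its weight and the last $k-2$ by their positions. The remaining component gives $\widehat S$ with $\|\widehat S-S\|_F\le400\alpha$. Project $\widehat S$ onto $[h,3h]^p$, defining it arbitrarily in this cube when the components cannot be recognized. Then $\|\widehat S-S\|_F\le2h\sqrt p=2C_1\alpha$ always, and $\mathbb E\|\widehat S-S\|_F^2\le0.05\,h^2p$.

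**Fisher information.** The derivative of $F_S$ in a unit direction $B$ has Laplace transform
$$\tfrac w2\,t^\top Bt\,\big(e^{t^\top(I+S)t/2}-e^{t^\top(I+S_0)t/2}\big).$$
Whiten by $I+S_0$, use $F_S\ge\frac12\mathcal N(0,I+S_0)$, and apply Fact A.5(3). The Fisher information in direction $B$ is at most
$$Cw^2\sum_{j\ge1}(C\|S\|_F)^{2j}\le Cw^2\alpha^2.$$

**The attack.** Let $\ell=\nabla_S\log F_S$ and $Z_i=\langle\widehat S-S,\ell(X_i)\rangle$. Integration by parts against the prior, followed by Cauchy–Schwarz, gives
$$\sum_i\mathbb EZ_i=\mathbb E\big[\operatorname{div}_S\mathbb E[\widehat S\mid S]\big]\ge p-\sqrt{0.05\,h^2p}\,\sqrt{\pi^2p/h^2}\ge p/4.\tag{F.2}$$
Cauchy–Schwarz also bounds the left side by $C\alpha\sqrt{np\,w^2\alpha^2}$. Hence $n\ge cp/(w^2\alpha^4)$.

For the private term, define $Z_i'$ like $Z_i$, but replace $X_i$ by a fresh sample in the learner's input. Then
$$\mathbb EZ_i'=0,\qquad\mathbb E|Z_i'|\le Cw\alpha^2,\qquad\mathbb EZ_i^2+\mathbb EZ_i'^2\le Cpw^2\alpha^4.$$
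Apply the privacy inequality to both tails up to a level $T$, and use the second moments beyond that level. This gives
$$\mathbb EZ_i\le2\varepsilon\,\mathbb E|Z_i'|+2\delta T+Cpw^2\alpha^4/T.$$
Optimizing over $T$ yields $\mathbb EZ_i\le Cw\alpha^2(\varepsilon+\sqrt{\delta p})\le C\varepsilon w\alpha^2$. By (F.2), $n\ge cp/(\varepsilon w\alpha^2)$.

### F.3 The Term With $\delta$

A term of this kind appears for density estimation in [AMN24]. For $j\ge k$, let
$$F_j=w\mathcal N(10je_1,I)+\frac{1-w}{k-1}\sum_{i=1}^{k-1}\mathcal N(10ie_1,I).$$
These mixtures lie in $\mathcal F(w,\alpha)$ and are within total variation distance $w$ of one another. The events $E_j$ that the output is accurate for $F_j$ are disjoint, so $\mathbb P_{F_k}(E_j)\to0$. Applying (F.1) to $F_j$ and $F_k$ and letting $j\to\infty$ gives
$$e^{10nw\varepsilon}\ge1+0.89\,\varepsilon/\delta\ge1+0.89/\sqrt\delta.$$
Thus $n\ge c\log(1/\delta)/(\varepsilon w)$, which completes the proof of Theorem 6.4. □
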